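# ON LOCAL MINIMA IN THE BANDWIDTH CHOICE FOR THE TWO-STEP DENSITY ESTIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarnicka's two-step method chooses $m$ bandwidths by numerical minimization of an asymptotic mean integrated squared error. We study the local minima of this criterion for every kernel that is a bounded density with finite variance. They are governed by one function $\kappa$, the overlap of the kernel with its dilations. The local minimizer is unique for all pilots if and only if $\kappa$ is convex. Otherwise some normal mixture pilots give exponentially many local minimizers, and for spline pilots it is NP-hard to come within some fixed factor $1+\varepsilon$ of the minimum. Local minima are within a bounded factor of the global one, uniformly in $m$ and the pilot, if and only if $\kappa$ is nonincreasing. For kernels with mean zero the factor is then at most $(9\sqrt3/4\pi)^{6/5}\approx1.295$. Over general pilots this constant is sharp for the rectangular kernel.

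## 1. Introduction

A kernel estimator with one bandwidth adapts poorly to a density with both narrow and wide features. One remedy is to use several bandwidths and to divide the mass of each observation among them.

Throughout, $K$ is a bounded probability density on $\mathbb R$ with finite variance, $K_h(x)=h^{-1}K(x/h)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. We put $p=1$ if $\int xK(x)\,dx\ne0$ and $p=2$ otherwise, and we write $\mu_p=\int x^pK(x)\,dx$.

Given weights $\phi_j\ge0$ with $\sum_j\phi_j=1$, the generalized kernel density estimator of Jarnicka [**6**] is
$$\widehat f_\phi(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\phi_j(X_i)K_{h_j}(x-X_i).$$
Its error at a density $f$ depends on $f$ and the weights through the functions $g_j=\phi_jf$.

DEFINITION 1.1. A *pilot* is a family $g_1,\dots,g_m$ of nonnegative $C^p$ functions with $g_j^{(p)}\in L^2$, whose integrals $\alpha_j$ are positive and sum to one. We put $f=\sum_jg_j$, and $\phi_j=g_j/f$ where $f>0$. The pilot is *normal* if each $g_j/\alpha_j$ is a normal density.

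The criterion in formulae (3.1) and (3.2) of [**6**] is
$$\mathrm{AMISE}(h)=\Big(\frac{\mu_p}{p!}\Big)^2\Big\|\sum_jh_j^pg_j^{(p)}\Big\|^2+\frac1n\sum_{j,k}\langle K_{h_j},K_{h_k}\rangle\int\phi_j\phi_kf. \tag{1.1}$$
The first step of the method fits a normal pilot by the EM algorithm. The second minimizes (1.1) over $h\in(0,\infty)^m$. For $m=1$ there is a single local minimizer, given by a classical formula [**12**]. For $m\ge2$, [**6**] prescribes numerical minimization, and writes the criterion out for the Gaussian, rectangular and exponential kernels.

We ask for which kernels this minimization can stop at a wrong point, and how much is lost if it does.

DEFINITION 1.2. The *overlap function* of $K$ is
$$\kappa(s)=\|K\|^{-2}\int K(x)K(s^{1/p}x)\,dx,\qquad s>0.$$

It tends to zero at infinity, so it is nonincreasing whenever it is convex. Kernels therefore fall into three classes, and we prove the following.

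1. If $\kappa$ is convex, then (1.1) has exactly one local minimizer for every pilot.
2. If $\kappa$ is nonincreasing but not convex, then some normal pilots have local minima that are not global. For every pilot, however, each local minimum is at most $C_p$ times the global one, where
$$C_1=\Big(\frac4\pi\Big)^{4/3}\approx1.380,\qquad C_2=\Big(\frac{9\sqrt3}{4\pi}\Big)^{6/5}\approx1.295.$$
Over all kernels of this class and all pilots, these constants are best possible.
3. If $\kappa$ is not nonincreasing, then the ratio of a local minimum to the global one is unbounded over normal pilots.

For every kernel outside the first class, some normal pilots with $m$ components have $2^{m-O(1)}$ local minimizers, and approximate minimization is NP-hard for spline pilots. The Gaussian and exponential kernels are in the first class. The rectangular kernel is extremal in the second, and for it minimization to a prescribed accuracy is NP-hard even for normal pilots. The negative results concern worst cases, and make no claim about a typical output of the EM algorithm.

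The estimator $\widehat f_\phi$ appeared earlier as the filtered kernel estimator of Marchette, Priebe, Rogers and Solka [**7**]; see also [**10**]. We know of no earlier analysis of the local minima of (1.1). For one bandwidth, multiple local minima are known to occur in the exact MISE [**8**] and in cross-validation [**5**], but they are absent from the asymptotic criterion. Similar cross terms arise in the averaging of kernel estimators [**2**], where the weights are optimized and the problem is quadratic.

Section 2 treats the convex case, and Section 3 constructs local minima for normal pilots. Section 4 gives the sharp constants, and Section 5 the hardness results. The usual kernels are classified in Section 6.

## 2. The criterion and its convexity

We use the variables $t_j=h_j^p$. Put $k_s=K_{s^{1/p}}/\|K\|$ and
$$\kappa(s,t)=\langle k_s,k_t\rangle=t^{-1/p}\kappa(s/t).$$
This function is symmetric and homogeneous of degree $-1/p$. It is continuous, since dilations act continuously on $L^2$. With $L=\|K\|_\infty/\|K\|^2$ we have
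$$0\le\kappa(s)\le L,\qquad \kappa(s,t)\le L\max(s,t)^{-1/p},\qquad 2\kappa(s,t)\le s^{-1/p}+t^{-1/p}. \tag{2.1}$$

Define the positive semidefinite matrices
$$A_{jk}=\langle g_j^{(p)},g_k^{(p)}\rangle,\qquad B_{jk}=\int_{\{f>0\}}\frac{g_jg_k}{f}\ \ge0,$$
and the functions
$$Q(t)=t^TAt,\qquad V(t)=\sum_{j,k}B_{jk}\kappa(t_j,t_k),\qquad J(t)=Q(t)V(t)^{2p}. \tag{2.2}$$
Then $\mathrm{AMISE}=c_1Q+c_2V$, where $c_1,c_2>0$ depend only on $K$ and $n$. The function $J$ is constant on rays from the origin. Multiplying all $g_j$ by one positive number multiplies $J$ by a constant. In constructions we may therefore ignore the condition $\sum\alpha_j=1$.

LEMMA 2.1. *The AMISE attains its minimum. Its local minimizers correspond bijectively to the rays on which $J$ has a local minimum. Moreover,*
$$\frac{\mathrm{AMISE}(h)}{\min\mathrm{AMISE}}\ge\Big(\frac{J(t)}{\min J}\Big)^{1/(2p+1)},$$
*with equality at local minimizers of the AMISE.*

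PROOF. An integrable function with vanishing $p$-th derivative is zero. Hence $Q>0$ on $[0,\infty)^m\setminus\{0\}$. Since also $B_{jj}>0$, there is $c>0$ with
$$Q(t)\ge c|t|^2,\qquad V(t)\ge c\sum_jt_j^{-1/p}. \tag{2.3}$$
This gives existence. The function $r\mapsto c_1r^2Q(t)+c_2r^{-1/p}V(t)$ is strictly convex. Its minimizer depends continuously on $t$, and its minimum is a constant multiple of $J(t)^{1/(2p+1)}$. The other assertions follow. □

THEOREM 2.2. *If $\kappa$ is convex, then for every pilot the AMISE is strictly convex in $(h_1^p,\dots,h_m^p)$. In particular, it has exactly one local minimizer.*

PROOF. Since $Q$ is convex, it suffices to consider $V$. By Jensen's inequality,
$$\begin{aligned}
D(t,s)&:=V(t)-2\sum_{j,k}B_{jk}\kappa(t_j,s_k)+V(s)\\
&=\int\Big\|\sum_j\phi_j(y)(k_{t_j}-k_{s_j})\Big\|^2f(y)\,dy\ \ge\ \Big\|\sum_j\alpha_j(k_{t_j}-k_{s_j})\Big\|^2.
\end{aligned}$$
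Let $t\ne t'$ and $s=(t+t')/2$. Each function $\kappa(\cdot,s_k)$ is convex, so
$$V(t)+V(t')-2V(s)\ge D(t,s)+D(t',s).$$
If the right side were zero, we would have $\sum\alpha_jk_{t_j}=\sum\alpha_jk_{s_j}=\sum\alpha_jk_{t'_j}$. Integration against $|x|^{p/2}$ would give
$$\sum\alpha_j\sqrt{t_j}=\sum\alpha_j\sqrt{s_j}=\sum\alpha_j\sqrt{t'_j},$$
contrary to the strict concavity of the square root. Thus the continuous function $V$ is strictly midpoint convex, and hence strictly convex. □

## 3. Local minima for normal pilots

We add components of small weight to the standard normal density $\gamma_0$. Some of them may take very large bandwidths and thereby reshape the bias. Each of the others then faces, to first order, a problem in one variable.

### 3.1. Components of small weight

Let $R,S$ be disjoint finite sets of nonzero indices, and let $\gamma_j$, $j\in R\cup S$, be normal densities. Consider
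$$g_0=\gamma_0,\qquad g_j=\varepsilon\gamma_j\quad(j\in R\cup S). \tag{3.1}$$
The set $\mathcal C=\{\gamma_0^{(p)}+\sum_{j\in R}w_j\gamma_j^{(p)}:w_j\ge0\}$ is closed and convex in $L^2$, and does not contain zero. Write its element of least norm as $U^{(p)}$, where $U=\gamma_0+\sum_{j\in R}w_j\gamma_j$ and $w_j\ge0$. For a normal density $\gamma$ and for $\lambda\in\mathbb R$ put
$$\Lambda(\gamma)=\frac{\langle U^{(p)},\gamma^{(p)}\rangle}{\|U^{(p)}\|^2},\qquad G_\lambda(x)=\lambda x+2p\,\kappa(x).$$
An interval $I=(0,d]$ or $I=[c,d]\subset(0,\infty)$ is a *well* of a function $G$ if $G>\inf_IG$ at each endpoint belonging to $I$.

LEMMA 3.1. *For $j\in S$ let $I_j$ be a well of $G_j:=G_{\Lambda(\gamma_j)}$. For all small $\varepsilon$, the function $J$ of (3.1) has a local minimizer $t^\varepsilon$ with $t_0^\varepsilon=1$ and $t_j^\varepsilon\in\operatorname{int}I_j$ for $j\in S$. It satisfies*
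$$J(t^\varepsilon)\to\|U^{(p)}\|^2\qquad(\varepsilon\to0).$$
*If $\inf_{I_j}G_j>\inf_{(0,\infty)}G_j$ for some $j$, then $t^\varepsilon$ is not a global minimizer for small $\varepsilon$.*

PROOF. By dominated convergence,
$$B_{00}\to1,\qquad B_{0j}=\varepsilon+o(\varepsilon),\qquad B_{jk}=o(\varepsilon)\qquad(j,k\ne0).$$
By (2.3), $J$ attains its minimum on $\mathcal D=\{t:t_0=1,\ t_j\in I_j\text{ for }j\in S\}$. Let $t^\varepsilon$ be any minimizer on this set.

Take the test point with $t_j=1+w_j/\varepsilon$ for $j\in R$ and fixed $t_j\in I_j$ for $j\in S$. There $Q\to\|U^{(p)}\|^2$ and $V\to1$. Hence $\limsup J(t^\varepsilon)\le\|U^{(p)}\|^2$.

On the other hand, $V\ge B_{00}$. Also $Q(t^\varepsilon)=\|u^{(p)}\|^2$, where $u=\sum_jt_j^\varepsilon g_j$, and $u^{(p)}$ lies within $O(\varepsilon)$ of $\mathcal C$. Every $v\in\mathcal C$ satisfies $\|v-U^{(p)}\|^2\le\|v\|^2-\|U^{(p)}\|^2$. It follows that
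$$V(t^\varepsilon)\to1,\qquad u^{(p)}\to U^{(p)}\ \text{ in }L^2.$$

Fix $j\in S$ and $x>0$, and replace the coordinate $t_j^\varepsilon$ by $x$. The change of $Q$ is
$$2\varepsilon(x-t_j^\varepsilon)\langle u^{(p)},\gamma_j^{(p)}\rangle+O(\varepsilon^2).$$
The terms $B_{jk}\kappa(t_j,t_k)$ with $k\ne0$ are nonnegative before the replacement, and by (2.1) they are $o(\varepsilon)$ after it. So the change of $V$ is at most $2\varepsilon(\kappa(x)-\kappa(t_j^\varepsilon))+o(\varepsilon)$. The change of $\log J$ is therefore at most
$$2\varepsilon\big(G_j(x)-G_j(t_j^\varepsilon)\big)+o(\varepsilon). \tag{3.2}$$
For $x\in I_j$ the change is nonnegative. Hence $G_j(t_j^\varepsilon)\to\inf_{I_j}G_j$, and $t_j^\varepsilon$ is not an endpoint for small $\varepsilon$. Thus $t^\varepsilon$ is a local minimizer. For the last assertion, use (3.2) with $G_j(x)<\inf_{I_j}G_j$. □

LEMMA 3.2. *For every $\lambda>0$ there are a finite family $\{\gamma_j\}_{j\in R}$ of normal densities and a normal density $\gamma$ such that $\Lambda(\gamma)=\lambda$.*

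PROOF. Put $W=(-1)^pU^{(2p)}$, so that $\langle U^{(p)},\gamma^{(p)}\rangle=\int W\gamma$. Let $\chi=(-1)^p\gamma_0^{(2p)}/\|\gamma_0^{(p)}\|^2$. Since $\int\chi=0$, we have $\min\chi=-2\nu<0$. By Fourier inversion,
$$\chi(0)=\int\xi^{2p}e^{-\xi^2/2}d\xi\Big/\int\xi^{2p}e^{-\xi^2}d\xi=2^{p+1/2}>2.$$

Call a family *regular* if all the $w_j$ can be taken positive. In that case $U^{(p)}$ is orthogonal to every $\gamma_j^{(p)}$, $j\in R$. The empty family is regular, and its function $W$ takes a negative value.

Suppose that a regular family has $W(y)=-N<0$. Let $\gamma$ be the normal density with mean $y$ and variance $\sigma^2$, and let $\sigma\to0$. The products $\langle\gamma^{(p)},\gamma_j^{(p)}\rangle=(-1)^p\int\gamma\gamma_j^{(2p)}$ stay bounded. So there are bounded coefficients $c_j$ such that, for $\widetilde\gamma=\gamma-\sum_{j\in R}c_j\gamma_j$, the function $\widetilde\gamma^{(p)}$ is orthogonal to all $\gamma_j^{(p)}$, $j\in R$. Put
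$$\widetilde U=U+w\widetilde\gamma,\qquad w=-\frac{\int W\gamma}{\|\widetilde\gamma^{(p)}\|^2}\sim\frac{N\sigma^{2p+1}}{\|\gamma_0^{(p)}\|^2}.$$
Then $\widetilde U^{(p)}$ is orthogonal to $\gamma^{(p)}$ and to all $\gamma_j^{(p)}$, $j\in R$. For small $\sigma$ all coefficients of $\widetilde U$ are positive. Hence the family enlarged by $\gamma$ is regular, with minimizer $\widetilde U$. Its function $\widetilde W$ satisfies
$$\widetilde W(y+\sigma z)\to-N+N\chi(z)\qquad(z\in\mathbb R).$$
For small $\sigma$, therefore, $\widetilde W$ takes a value below $-(1+\nu)N$ and a value above $N$.

By iteration we make $\max W$ arbitrarily large, while $\|U^{(p)}\|\le\|\gamma_0^{(p)}\|$ throughout. Thus $\Lambda(\gamma)>\lambda$ for a suitable family and a narrow normal density $\gamma$. As the mean of $\gamma$ moves to infinity, $\Lambda(\gamma)$ varies continuously and tends to zero. So it takes the value $\lambda$. □

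### 3.2. Number and height of the local minima

THEOREM 3.3. *If $\kappa$ is not convex, there is $m_0=m_0(K)$ with the following property. For every $m>m_0$, some normal pilot with $m$ components gives an AMISE with at least $2^{m-m_0}$ local minimizers, not all of them global.*

PROOF. We first find $\lambda>0$ and $0<a<c<b$ with
$$G_\lambda(c)>\max\{G_\lambda(a),G_\lambda(b)\}. \tag{3.3}$$
If $\kappa$ is nonincreasing, choose the points so that $\kappa(c)$ lies above the chord over $[a,b]$. This chord has negative slope, and we choose $\lambda$ so that $G_\lambda(a)=G_\lambda(b)$. Otherwise choose $a<c$ with $\kappa(a)<\kappa(c)$. By (2.1) there is $b>c$ with $\kappa(b)<\kappa(c)$, and any small $\lambda>0$ will do.

Let $m_-$ and $m_+$ be the infima of $G_\lambda$ on $(0,c]$ and on $[c,\infty)$. Raising $\lambda$ by a small $\eta>0$ preserves (3.3) and raises $m_-$ by at most $c\eta$. It raises $m_+$ by more than $c\eta$, since the new infimum is attained to the right of $c$. So we may assume $m_-\ne m_+$.

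For large $d$, both $(0,c]$ and $[c,d]$ are wells of $G_\lambda$, with different infima. Take $R$ and $\gamma$ from Lemma 3.2 and put $m_0=1+|R|$. Let $S$ have $m-m_0$ elements, with $\gamma_j=\gamma$ for $j\in S$. Now apply Lemma 3.1 to each of the $2^{|S|}$ assignments of wells. □

The conditions on $\lambda$ are open, so the densities $\gamma_j$, $j\in S$, may also be taken distinct.

THEOREM 3.4. *If $\kappa$ is not nonincreasing, then for every $C$ there are a normal pilot and a local minimizer $h$ with $\mathrm{AMISE}(h)>C\min\mathrm{AMISE}$.*

PROOF. There are $c,\lambda_0>0$ such that $(0,c]$ is a well of $G_\lambda$ whenever $|\lambda|\le\lambda_0$. Choose a centred normal density $\gamma$ so wide that $\|\gamma^{(p)}\|\le\lambda_0\|\gamma_0^{(p)}\|$.

The convex cone generated by the translates of $\gamma^{(p)}$ is dense in $L^2$. Indeed, otherwise the Hahn–Banach theorem gives a nonzero $\psi\in L^2$ such that $(\psi*\gamma)^{(p)}$ has constant sign. Then $\psi*\gamma$ is monotone, convex or concave, and it tends to zero at $\pm\infty$. Hence $\psi*\gamma=0$. Taking Fourier transforms gives $\psi=0$, a contradiction.

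For any $\eta>0$ we can thus find finitely many translates $\gamma_j$ of $\gamma$ and numbers $w_j\ge0$ with $\|\gamma_0^{(p)}+\sum w_j\gamma_j^{(p)}\|<\eta$. We apply Lemma 3.1 twice to the resulting pilot (3.1).

First put all these indices in $S$, with $I_j=(0,c]$. Then $U=\gamma_0$ and $|\Lambda(\gamma_j)|\le\lambda_0$. We get a local minimizer at which $J\to\|\gamma_0^{(p)}\|^2$. Next put all the indices in $R$. This shows that $\min J<\eta^2$ for small $\varepsilon$. Lemma 2.1 completes the proof. □

REMARK 3.5. These local minima persist in the exact MISE for large $n$ when the pilot is the true density. The MISE equals $\|\sum_j(K_{h_j}*g_j-g_j)\|^2$ plus the second term of (1.1) plus $O(1/n)$. By Plancherel's theorem, $\mathrm{MISE}/\mathrm{AMISE}\to1$ uniformly for $n^{1/(2p+1)}h$ in compact subsets of $(0,\infty)^m$. In Lemma 3.1 the minimizers form a compact subset of the relative interior of $\mathcal D$, so a local minimizer survives such a perturbation.

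## 4. Efficiency of a local minimum

Put $\theta=1/(p+1)$ and
$$b_p=2\int_0^1(1-u)^\theta u^{1-\theta}\,du=\frac{\pi\theta(1-\theta)}{\sin\pi\theta}.$$
Thus $b_1=\pi/4$ and $b_2=4\pi/(9\sqrt3)$. The constants of the Introduction are $C_p=b_p^{-(2p+2)/(2p+1)}$.

We test the first-order condition against an arbitrary competitor, as is usual in bounds on the price of anarchy [**11**]. The constant comes from a correlation inequality supplied by positive semidefiniteness.

THEOREM 4.1. *If $\kappa$ is nonincreasing, then for every pilot and every local minimizer $h$,*
$$\mathrm{AMISE}(h)\le C_p\min\mathrm{AMISE}.$$

PROOF. Let $t$ be a local minimizer of $J$, and let $s\in(0,\infty)^m$. By Lemma 2.1 it suffices to show that $J(s)\ge b_p^{2p+2}J(t)$.

The symmetric matrix $\Pi_{jk}=B_{jk}\kappa(t_j,t_k)/V(t)$ has nonnegative entries with sum one. It is positive semidefinite by the Schur product theorem. Draw a pair $(j,k)$ with probabilities $\Pi_{jk}$, and put $X=s_j/t_j$ and $Y=s_k/t_k$.

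The function $\kappa(\cdot,\cdot)$ is homogeneous and nonincreasing in each variable. Hence
$$\max(a,b)^{-1/p}\kappa(x,y)\le\kappa(ax,by)\le\min(a,b)^{-1/p}\kappa(x,y).$$
For $\tau>0$ this gives
$$\frac{V(s)}{V(t)}\ge E\big[\max(X,Y)^{-1/p}\big],\qquad \frac{V(t+\tau s)}{V(t)}\le E\big[(1+\tau\min(X,Y))^{-1/p}\big].$$
By the second inequality, for small $\tau$,
$$0\le\log\frac{J(t+\tau s)}{J(t)}\le2\tau\Big(\frac{t^TAs}{Q(t)}-E\min(X,Y)\Big)+O(\tau^2).$$
Since $t^TAs\le\sqrt{Q(t)Q(s)}$, we get $Q(s)/Q(t)\ge(E\min(X,Y))^2$. Therefore
$$\Big(\frac{J(s)}{J(t)}\Big)^{1/(2p+2)}\ge\big(E\min(X,Y)\big)^\theta\Big(E\big[\max(X,Y)^{-1/p}\big]\Big)^{1-\theta}. \tag{4.1}$$

Apply the Cauchy–Schwarz inequality for the form $\Pi$ to an indicator vector and the vector of ones. It shows that
$$P(X\in I,\ Y\in I)\ge P(X\in I)^2$$
for every set $I$. Taking half-lines for $I$, we see that both expectations in (4.1) are at least their values for two independent copies of $X$. If $q$ is the quantile function of $X$, this means
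$$E\min(X,Y)\ge\int_0^12(1-u)q(u)\,du,\qquad E\big[\max(X,Y)^{-1/p}\big]\ge\int_0^12u\,q(u)^{-1/p}\,du.$$
Now apply Hölder's inequality. The powers of $q$ cancel because $\theta=(1-\theta)/p$, so the right side of (4.1) is at least $b_p$. □

To prove sharpness we need pilots with nearly prescribed matrices. For a pair of matrices $A,B$, let $J_{A,B}$ be defined by (2.2). A *spline pilot* is a pilot whose components are compactly supported $C^2$ piecewise cubic functions.

LEMMA 4.2. *Let $A=\sum_la_la_l^T$ and $B=\sum_lv_lv_l^T$ be finite sums, with nonzero $a_l\in\mathbb R^m$ and $v_l\in[0,\infty)^m$. Suppose that, for some $c>0$, $t^TAt\ge c|t|^2$ on $[0,\infty)^m$ and $B_{jj}\ge c$ for all $j$. Then for every $\eta>0$ there are a spline pilot and a constant $c'>0$ such that*
$$J_{A,B}\le c'J\le(1+\eta)J_{A,B}.$$
*If $a_l,v_l,c,\eta$ are rational, the pilot has rational knots and coefficients and can be computed in polynomial time.*

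PROOF. Let $\psi$ be the cubic B-spline on $[-2,2]$, so that $0\le\psi\le1$ and $\int\psi=1$. The function $\Psi=\sum_{|i|\le3}\psi(\cdot-i)$ equals one on $[-2,2]$. We form one block for each vector and translate the blocks so that their supports are disjoint. Their contributions to each of the two matrices then add. Let $0<\varepsilon<1$.

For $v=v_l$, the $j$-th component of the block is $|v|_1v_j\psi$. It contributes exactly $vv^T$ to the second matrix, and $|v|_1^2\|\psi^{(p)}\|^2vv^T$ to the first.

For $a=a_l$, the $j$-th component is
$$\varepsilon\big(|a|_1\Psi(x)+a_j\psi(x/\varepsilon^3)\big)\ge0.$$
Its contribution to the second matrix has entries in $[0,8\varepsilon|a|_1]$. To the first it contributes
$$\varepsilon^{5-6p}\|\psi^{(p)}\|^2aa^T+\varepsilon^2|a|_1^2\|\Psi^{(p)}\|^2\mathbf 1\mathbf 1^T.$$

The matrices of the whole family are thus positive multiples of $A+E$ and $B+E'$. The entries of $E$ and $E'$ lie in $[0,e]$, where
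$$e=C\varepsilon\Big(\sum_l(1+|a_l|_1)^2+\sum_l|v_l|_1^4\Big)$$
and $C$ is an absolute constant. By the hypotheses and the last inequality in (2.1), adding $E$ and $E'$ multiplies $Q$ and $V$ pointwise by factors in $[1,1+me/c]$. It remains to choose $\varepsilon$ small. For rational data, a rational $\varepsilon$ of polynomial length suffices. □

THEOREM 4.3. *In Theorem 4.1, the constant $C_2$ cannot be lowered for the rectangular kernel $\frac12\mathbf 1_{[-1,1]}$, and $C_1$ cannot be lowered for the kernel $\mathbf 1_{[0,1]}$. This remains true if only spline pilots are allowed.*

PROOF. For both kernels $\kappa(s,t)=\max(s,t)^{-1/p}$. On each cone in which the order of the coordinates is fixed, we therefore have $V(t)=\sum\beta_jt_j^{-1/p}$ with constants $\beta_j>0$. If $A=aa^T$ with all $a_j>0$, Hölder's inequality gives on this cone
$$J_{A,B}(t)^{1/(2p+2)}\ge\sum_ja_j^\theta\beta_j^{1-\theta},\quad\text{with equality iff }t_j\propto(\beta_j/a_j)^{1-\theta}. \tag{4.2}$$

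Take $B=\mathbf 1\mathbf 1^T$ and $a_j=(2j-1)^{1-\delta}$, where $0<\delta<1$. On the cone $t_1<\dots<t_m$ we have $\beta_j=2j-1$. On the opposite cone we have $\beta_j=2m-2j+1$. In both cases the ray of equality in (4.2) lies inside the cone. It gives a strict local minimum on the hyperplane $t_1=1$.

As $\delta\to0$, the ratio of the second value of (4.2) to the first tends to
$$\frac1{m^2}\sum_{j=1}^m(2j-1)^\theta(2m-2j+1)^{1-\theta}.$$
This tends to $b_p$ as $m\to\infty$. For fixed $m$ and $\delta$, Lemma 4.2 with small $\eta$ gives a spline pilot with local minima near these two rays and with nearly the same ratio of values. Now apply Lemma 2.1. □

## 5. Complexity of the bandwidth choice

In this section the kernel is fixed, while $m$ and the pilot form the input. Rational numbers are written in binary. The value of $n$ is immaterial by Lemma 2.1.

Encoding discrete choices in a nonconvex continuous problem is a standard device; see e.g. [**9**]. The point of the next theorem is that any failure of convexity of $\kappa$ is enough. The reduction never evaluates $\kappa$.

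We use the APX-hardness of MAX-CUT in cubic graphs [**1**] in the following form. There is $\zeta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a cut of size at least $\mathrm{OPT}-2\zeta N$ in every cubic graph on $N$ vertices. Here OPT is the size of a maximum cut.

THEOREM 5.1. *Suppose that $\kappa$ is not convex. There is $\varepsilon=\varepsilon(K)>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds, for every rational spline pilot, bandwidths with $\mathrm{AMISE}(h)\le(1+\varepsilon)\min\mathrm{AMISE}$.*

PROOF. All constants below depend on $K$ and $\zeta$, but not on the graph.

*Step 1: a function with two minima.* Choose $\delta>0$ so small that
$$H(x)=\delta x^2+2p\big(\kappa(x)+\delta x^{-1/p}\big)$$
is not convex. This function is continuous, tends to infinity at zero, and grows quadratically. At a point where $H$ exceeds its convex envelope, a supporting line of the envelope therefore touches the graph of $H$ on both sides. Hence, for some $\ell\in\mathbb R$,
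$$G(x)=\delta(x-\ell)^2+2p\big(\kappa(x)+\delta x^{-1/p}\big)$$
has more than one global minimizer. Let $c-r$ and $c+r$ be the least and the greatest of them, and let $d(x)$ be the distance from $x$ to $[c-r,c+r]$.

Choose $0<\tau<\delta/3$ so small that
$$6\tau\big(rd(x)+d(x)^2\big)\le G(x)-\min G+\tau r^2\zeta\qquad(x>0). \tag{5.1}$$
This is possible. For $d(x)\le d_0$, with $d_0$ small, the left side is at most $\tau r^2\zeta$. For $d(x)\ge d_0$, the quotient $(G-\min G)/(rd+d^2)$ is bounded away from zero.

*Step 2: the graph.* For a cubic graph with vertices $1,\dots,N$ and edge set $\mathcal E$, put
$$\Phi(s)=\frac1N\sum_iG(s_i)+\frac{2\tau}N\sum_{ik\in\mathcal E}(s_i-c)(s_k-c).$$
Let $\xi_i$ be the projection of $(s_i-c)/r$ onto $[-1,1]$, and let $\operatorname{cut}(\xi)=\frac12\sum_{ik\in\mathcal E}(1-\xi_i\xi_k)$. With $d_i=d(s_i)$ we have
$$|(s_i-c)(s_k-c)-r^2\xi_i\xi_k|\le(rd_i+d_i^2)+(rd_k+d_k^2).$$
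Compare $s$ with the point of $\{c-r,c+r\}^N$ given by a maximum cut. Using (5.1), we get
$$\Phi(s)-\inf\Phi\ge\tau r^2\Big(\frac4N\big(\mathrm{OPT}-\operatorname{cut}(\xi)\big)-\zeta\Big).$$
Consequently,
$$\Phi(s)\le\inf\Phi+3\tau r^2\zeta\quad\Longrightarrow\quad\operatorname{cut}(\xi)\ge\mathrm{OPT}-\zeta N. \tag{5.2}$$
Computing $\xi$ with fixed, sufficiently good rational approximations of $c$ and $r$ loses at most a further $\zeta N$. The function $\operatorname{cut}$ is affine in each coordinate. So the coordinates can then be rounded to $\pm1$, one at a time, without decreasing it.

*Step 3: the pilot.* By completing squares, $\Phi$ differs by a constant from $\Theta=q+2pv$, where, for a suitable $\ell'$,
$$q(s)=\frac{\delta-3\tau}N\sum_i(s_i-\ell')^2+\frac\tau N\sum_{ik\in\mathcal E}(s_i+s_k-2c)^2,\qquad v(s)=\frac1N\sum_i\big(\kappa(s_i)+\delta s_i^{-1/p}\big).$$
Let $M>1/(4\delta)$. Introduce variables $t_0,\dots,t_N$ and put $s_i=t_i/t_0$. Define $A$ by $t^TAt=Nt_0^2(1+q(s)/M)$. With $e_i$ the coordinate vectors, let
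$$B=\sum_{i=1}^N\Big[\Big(1-\frac1{4\delta M}\Big)e_0e_0^T+\frac\delta M\Big(e_i+\frac{e_0}{2\delta}\Big)\Big(e_i+\frac{e_0}{2\delta}\Big)^T\Big].$$
Then $V(t)=Nt_0^{-1/p}(1+v(s)/M)$. Since $q,v\ge0$,
$$1+\Theta(s)/M\le N^{-2p-1}J_{A,B}(t)\le e^{\Theta(s)/M}.$$
The number $\inf\Theta$ is bounded independently of the graph, as the point $s_i\equiv c$ shows. Hence the inequality
$$J_{A,B}(t)\le(1+M^{-2})\inf J_{A,B} \tag{5.3}$$
implies $\Phi(s)\le\inf\Phi+O(1/M)$. Fix $M$ so large that (5.3) implies the hypothesis of (5.2).

The matrices $A,B$ are sums of $O(N)$ rank-one matrices of the kind required in Lemma 4.2. The entries of the vectors come from a fixed finite set. Each vector has at most three nonzero entries, and each index $i\ge1$ occurs in a bounded number of vectors. Moreover, for a fixed $c_0>0$,
$$Q(t)\ge c_0\sum_{i=1}^N(t_0^2+t_i^2),\qquad V(t)\ge c_0\sum_{i=1}^N(t_0^{-1/p}+t_i^{-1/p}).$$
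Replacing the finitely many nonzero entries by fixed rational approximations therefore changes $J_{A,B}$ by an arbitrarily small relative amount, uniformly in $t$ and in the graph.

Now apply Lemma 4.2 with a small fixed $\eta$. If $\varepsilon$ is small enough, Lemma 2.1 shows that bandwidths within the factor $1+\varepsilon$ of the optimum for this pilot satisfy (5.3). By Step 2 they yield, in polynomial time, a cut of size at least $\mathrm{OPT}-2\zeta N$. □

We do not know whether Theorem 5.1 holds for normal pilots. For the rectangular kernel we can treat normal pilots if the accuracy is part of the input.

THEOREM 5.2. *Let $K$ be the rectangular kernel. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds, given a normal pilot with rational parameters and a rational $\eta>0$, bandwidths with $\mathrm{AMISE}(h)\le(1+\eta)\min\mathrm{AMISE}$.*

PROOF. We reduce from PARTITION, which is NP-complete [**4**]. Given positive integers $n_i$ with sum $T$, it asks whether some of the numbers $w_i=n_i/T$ sum to $1/2$. All constants $C$ and $O(\cdot)$ below are absolute.

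Here $p=2$ and $\kappa(x)=\min(1,x^{-1/2})$. The function
$$G(x)=8\kappa(x)+\tfrac{32}{27}x-8$$
equals $32x/27$ on $(0,1]$. On $[1,\infty)$ it has a positive second derivative, a double zero at $9/4$, and linear growth. So if $\bar x$ is a point of $\{0,9/4\}$ nearest to $x$, then
$$|x-\bar x|\le C\big(G(x)+\sqrt{G(x)}\big). \tag{5.4}$$
Put $\delta=128/243$ and $Z=\sum w_is_i$. Direct expansion gives
$$\Phi(s):=\delta Z^2+8\sum_iw_i\kappa(s_i)=\tfrac{22}3+\delta\big(Z-\tfrac98\big)^2+\sum_iw_iG(s_i). \tag{5.5}$$

Let $\sigma>0$ be small and rational. Let $\gamma$ be a normal density with variance $\sigma^2$, whose mean is rational and within $\sigma$ of the zero $\sqrt{3-\sqrt6}$ of $\gamma_0^{(4)}$. Take $\varepsilon=\delta\sigma^5$, $g_0=\gamma_0$ and $g_i=\varepsilon w_i\gamma$. At $t=(1,s)$ we have
$$Q=\|\gamma_0''\|^2\big(1+\varepsilon(2\rho Z+\delta Z^2)\big),\qquad\rho=\|\gamma_0''\|^{-2}\int\gamma_0^{(4)}\gamma=O(\sigma).$$
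Put $\beta=\varepsilon^2\int\gamma^2/f$. Then $\beta\le\varepsilon^2\int\gamma^2/\gamma_0=O(\varepsilon\sigma^4)$ and $B_{00}=1-\varepsilon+\beta$. Also
$$V=B_{00}+2(\varepsilon-\beta)\sum_iw_i\kappa(s_i)+\beta\sum_{i,k}w_iw_k\kappa(s_i,s_k).$$
Let $J_0=\|\gamma_0''\|^2B_{00}^4$. Dropping the last term of $V$ and using $2Z\le1+Z^2$, we obtain for all $s$
$$J/J_0\ge1+\varepsilon\big((1-C\sigma)\Phi(s)-C\sigma\big).$$

Suppose that a partition exists. Taking $s_i=9/4$ on one part and $s_i=\sigma$ on the other gives
$$\min J/J_0\le1+\varepsilon\big(\tfrac{22}3+C\sigma\big).$$
By Lemma 2.1, bandwidths within the factor $1+\sigma^6$ of the optimum then give ratios $s_i=h_i^2/h_0^2$ with $\Phi(s)\le22/3+C\sigma$. By (5.4), (5.5) and the Cauchy–Schwarz inequality,
$$\Big|\sum_{i:\ \bar s_i=9/4}w_i-\frac12\Big|\le C\sqrt\sigma.$$
The left side is an integer multiple of $1/(2T)$. It therefore vanishes if $\sigma=c/T^2$ with a small rational constant $c$. Running the algorithm with $\eta=\sigma^6$ and checking the rounded output would thus decide PARTITION in polynomial time. □

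## 6. Examples

*Kernels with a unique minimum.* Suppose that $K(x)=k(x^2)$ on $\mathbb R$, or that $K(x)=k(x)\mathbf 1_{x>0}$, with $k$ convex. Then $\kappa(s)$ is a positive multiple of $\int K(x)k(s|x|^p)\,dx$, which is convex in $s$. (Convexity of the profile $k$ is familiar from the convergence theory of mean shift [**3**].) Theorem 2.2 therefore covers the Gaussian, Epanechnikov, biweight, triangular and exponential kernels.

*The threshold.* Consider $K(x)\propto(1-x^2)^a\mathbf 1_{|x|<1}$ with $a\ge0$. For $a\ge1$ the profile is convex. For $0<a<1$, the function $\kappa(s)\propto\int K(x)(1-sx^2)^a\,dx$ is strictly concave on $(0,1)$. For $a=0$ we have $\kappa(s)=\min(1,s^{-1/2})$, which is not convex either. Uniqueness for all pilots thus holds exactly when $a\ge1$, and the Epanechnikov kernel is the borderline case.

*Unimodal and other kernels.* If $K$ is unimodal with mode zero, then $\kappa$ is nonincreasing and Theorem 4.1 applies. The tricube kernel is of this type. It has $\kappa(s)=\kappa(0+)-cs^{3/2}+O(s^3)$ with $c>0$, so it belongs to the second class. If $K$ is continuous at zero and $K(0)<\|K\|^2$, then $\kappa(0+)<\kappa(1)$, and Theorem 3.4 applies. The kernel $xe^{-x}\mathbf 1_{x>0}$ is an example.

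*The rectangular kernel.* Here the largest possible number of local minimizers can be found exactly.

PROPOSITION 6.1. *For the rectangular kernel, every pilot with $m$ components gives at most $m!$ local minimizers. This number is attained for a nonempty open set of parameters of normal pilots.*

PROOF. On each of the $m!$ cones given by a weak ordering $t_{j_1}\le\dots\le t_{j_m}$, we have $V=\sum\beta_jt_j^{-1/2}$ with $\beta_j>0$. The AMISE is strictly convex in $t$ there, so each cone contains at most one local minimizer.

Now take $g_j=\alpha_j\gamma_0$. On the cone $t_1\le\dots\le t_m$, formula (4.2) applies with $a_j\propto\alpha_j$ and $\beta_j=\alpha_j(\alpha_j+2\sum_{k<j}\alpha_k)$. The minimizer satisfies
$$h_j^3\propto\alpha_j+2\sum_{k<j}\alpha_k.$$
These numbers increase strictly, so the minimizer is interior. The same argument applies to every ordering. The resulting $m!$ strict local minima persist under small changes of the weights, means and variances, since $A$ and $B$ depend continuously on them. □

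For instance, take $m=2$, the value recommended in [**6**], and $g_1=\frac14\gamma_0$, $g_2=\frac34\gamma_0$. The two local minimizers have $h_2/h_1=5^{1/3}$ and $h_2/h_1=(3/7)^{1/3}$. By (4.2), their AMISE values are about $0.964$ and $0.979$ times that of the best single bandwidth.
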